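# Finite-time consensus with prescribed self-weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when linear iterations on $n\ge5$ nodes can reach consensus in finite time if each agent must always keep at least a prescribed weight on its own value. For stochastic matrices we give a necessary and sufficient condition, valid for every directed graph and all individual bounds, in terms of the gains of the even cycles. For doubly stochastic matrices on a connected undirected graph, self-weights of $1/2$, the largest possible, are attainable exactly when the graph is not a path, a ring or a star. Self-weights of $2/5$ are attainable on rings and stars, whereas on paths the best value is of order $(\log n)/n$.

## I. Introduction

Agents that repeatedly average their values with those of their neighbors approach a common value under weak conditions on the network [1]–[3]. A standard hypothesis is that each agent keeps a weight of at least some fixed $\alpha>0$ on its own value. When the limit must be the initial average, the matrices are usually also taken doubly stochastic [3]. It is natural to ask whether weights obeying these rules can make the agreement exact after finitely many steps.

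With unrestricted real weights, this is possible on every connected undirected graph [4], and Ko and Gao [5] obtained it with nonnegative weights. Hendrickx, Shi and Johansson [6] considered stochastic matrices with positive diagonals. They gave a construction for connected undirected graphs. They also showed that a directed graph must be strongly connected, must contain an even cycle, and cannot be a directed ring, and they left the exact condition open. On the complete graph, plain pairwise averaging can terminate exactly when $n$ is a power of two, while every $n$ is possible if one-sided updates are allowed [7]. Constructions for other particular topologies appear in [8], [9].

Positivity alone lets a step be arbitrarily close to an overwrite or a swap, and the self-weights in [6] are indeed exponentially small in the depth of a spanning tree. In this paper the lower bounds on the self-weights are given in advance. We determine exactly which graphs and bounds allow finite-time consensus with stochastic matrices, for $n\ge5$. Two obstructions appear that are invisible under mere positivity: undirected paths and rings cannot create oscillations, and certain bipartite graphs cannot reach the alternating state needed at the last step. We also show that, among connected undirected graphs, long paths are the only ones on which doubly stochastic matrices require small self-weights.

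Let $\mathcal G$ be a directed graph on $V=\{1,\dots,n\}$. An undirected edge is regarded as two opposite arcs. Given $\alpha_1,\dots,\alpha_n\in(0,1)$, a matrix $A$ is *admissible* if it is nonnegative, $A\mathbf 1=\mathbf 1$, each *self-weight* $A_{ii}$ is at least $\alpha_i$, and $A_{ij}>0$ for $i\neq j$ only when $j\to i$ is an arc. We impose no lower bound on the nonzero off-diagonal entries, and the matrices may be designed with knowledge of $\mathcal G$.

**Definition 1.** Admissible matrices $A_1,\dots,A_T$ achieve *finite-time consensus* if $A_T\cdots A_1$ has rank one. They achieve *finite-time average consensus* if this product is $\frac1n\mathbf 1\mathbf 1^\top$.

We say that a sequence of matrices *steers* $x$ to the image of $x$ under their product. The following observation, related to the all-or-nothing lemma of [7], lets us treat one vector at a time.

**Lemma 1.** *If every vector can be steered to a multiple of $\mathbf 1$ by at most $N$ matrices from a set of stochastic matrices, then some product of at most $(n-1)N$ of them has rank one. If they are doubly stochastic, this product is $\frac1n\mathbf 1\mathbf 1^\top$.*

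*Proof.* If a product $W$ has rank above one, take a nonconstant $x$ in its range and a product $B$ with $Bx=c\mathbf 1$. The nonzero vector $x-c\mathbf 1$ lies in the range of $W$ and in the kernel of $B$, so $BW$ has smaller rank than $W$. Finally, $\frac1n\mathbf 1\mathbf 1^\top$ is the only doubly stochastic matrix of rank one. ∎

Section II treats doubly stochastic matrices on undirected graphs. Section III gives the characterization for stochastic matrices on directed graphs. Section IV lists open questions. Throughout, $n\ge5$.

## II. Undirected graphs

An *exchange* with weight $p$ on the edge $ij$ replaces $x_i,x_j$ by $(1-p)x_i+px_j$ and $px_i+(1-p)x_j$. Its matrix is symmetric, with smallest self-weight $1-p$. For $p=1/2$ we call it an *averaging*.

**Theorem 1.** *On a connected undirected graph $\mathcal G$ with $n\ge5$ nodes, finite-time average consensus is achieved by $O(n^6)$ exchanges whose self-weights are all at least*

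- *(a) $1/2$, if $\mathcal G$ is not a path, a ring or a star;*
- *(b) $2/5$, if $\mathcal G$ is a ring or a star;*
- *(c) $(\ln n)/(4n)$, if $\mathcal G$ is a path.*

Corollary 1 below shows that (a) is sharp even for stochastic matrices: no graph allows more than $1/2$, and the three excluded families do not allow $1/2$.

As in [5], we bring nodes to the average one at a time. We use two tools.

*Smoothing.* Let $U$ be a connected set of nodes, and let $Q$ be the sum of the squared deviations of $x$ from its mean on $U$. Some edge in $U$ carries a difference $d$ with $d^2\ge Q/n^3$, and averaging on it decreases $Q$ by $d^2/2$. Hence $O(n^3\log(n/\delta))$ averagings bring all values on $U$ within $\delta\max_U|x_i|$ of their mean. Unless stated otherwise, $\delta=n^{-10}$.

*Stopping.* If a sequence of exchanges takes $x_i$ across some level, we can put $x_i$ exactly at that level by truncating the sequence and decreasing its last weight. This does not decrease any self-weight.

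**Lemma 2.** *Let $x$ have zero sum on a subtree $\mathcal T$ with $k\ge3$ nodes, let $\ell$ be a leaf of $\mathcal T$, and let $\alpha\le1/2$. Suppose that $\mathcal T$ has at least three leaves, or that $k(1-\alpha)^{k-1}\ge1.05$. Then $O(n^3\log n)$ exchanges in $\mathcal T$ with self-weights at least $\alpha$ make $x_\ell=0$.*

*Proof.* We may assume $\max_{\mathcal T}|x_i|=1$. The totals of $x$ on the components of $\mathcal T-i$ add up to $-x_i$. Some edge therefore splits $\mathcal T$ into two parts whose totals have modulus at least $1/n$. After smoothing both parts, every value has modulus at least $1/(2n^2)$.

Take a leaf $a\ne\ell$, put $\xi=x_a$, and smooth $\mathcal T-a$. All its values are now within $n^{-10}$ of $-\xi/(k-1)$. They have the sign of $-\xi$ and modulus at least $1/(4n^3)$.

If there is a third leaf $b$, smoothing $\mathcal T-b$ gives $x_\ell$ the sign of $-x_b$, which is that of $\xi$. Otherwise $\mathcal T$ is a path. Successive exchanges with weight $1-\alpha$ from $a$ to $\ell$ then leave $x_\ell$ within $n^{-10}$ of
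$$\xi\,\frac{k(1-\alpha)^{k-1}-1}{k-1},$$
so again $x_\ell$ has the sign of $\xi$. In both cases $x_\ell$ has changed sign, and we can stop at zero. ∎

*Proof of Theorem 1.* By Lemma 1, it suffices to steer each $x$ of zero sum to $0$ in $O(n^5)$ exchanges.

*Case (a).* Some node $c$ has degree at least three. We claim that $\mathcal G$ contains a tree $\mathcal F$ on five nodes with edges $ac,bc,cd,de$. If a node $e$ is at distance two from $c$, this is clear. Otherwise $c$ has $n-1\ge4$ neighbors, and two of them, $d$ and $e$, are adjacent because $\mathcal G$ is not a star.

Extend $\mathcal F$ to a spanning tree. Using Lemma 2, repeatedly set a leaf outside $\mathcal F$ to zero and discard it, until only $\mathcal F$ remains. Set $x_e=0$ using $\mathcal F$, then $x_d=0$ using $\mathcal F-e$, and average on $ac$. Now $(x_a,x_b,x_c,x_d,x_e)$ is a multiple of $(23,-46,23,0,0)$. The following exchanges finish the job.

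| Edge | Weight | Resulting state |
|---|---|---|
| $bc$ | $5/23$ | $(23,-31,8,0,0)$ |
| $cd$, then $de$ | $1/2$ | $(23,-31,4,2,2)$ |
| $bc$ | $16/35$ | $(23,-15,-12,2,2)$ |
| $cd$ | $1/2$ | $(23,-15,-5,-5,2)$ |
| $ac$, then $bc$ | $1/2$ | $(9,-3,-3,-5,2)$ |
| $ac$, then $bc$ | $1/2$ | $(3,0,0,-5,2)$ |
| $ac$ | $1/3$ | $(2,0,1,-5,2)$ |
| $cd$ | $1/2$ | $(2,0,-2,-2,2)$ |
| $ac$, then $de$ | $1/2$ | $(0,0,0,0,0)$ |

*Stars and paths.* Discard leaves by Lemma 2 until two nodes remain, and average these. For a star, the only path to which the lemma is applied has $k=3$, and $3(3/5)^2=1.08$. For a path with $\alpha=(\ln n)/(4n)$ and $3\le k\le n$, we have $k(1-\alpha)^{k-1}\ge ke^{-2\alpha k}\ge\sqrt k$, because $(\ln n)/n\le(\ln k)/k$.

*Rings.* Number the nodes cyclically and scale so that $x_1=1=\max|x_i|$. Smooth $\{2,\dots,n\}$, so that $x_n$ is close to $-1/(n-1)$. Smoothing $\{1,\dots,n-1\}$ would bring $x_1$ close to $-x_n/(n-1)$, so we can stop when $x_1=-x_n$. The other values then sum to zero, and $O(n^5)$ averagings reduce their moduli to at most $2^{-3n^2}|x_1|$.

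We now set $x_k$ to zero for $k=n-1,\dots,2$. Suppose that $x_{k+1},\dots,x_{n-1}$ vanish, that $|x_2|,\dots,|x_k|\le\delta$, and that $|x_1|\ge4^n\delta$. Then $|x_1+x_n|\le n\delta$. We may assume $x_k\neq0$.

If $x_1$ and $x_k$ have the same sign, exchange with weight $3/5$ between nodes $n$ and $1$. This replaces $x_1$ by $-x_1/5+3(x_1+x_n)/5$, which has the opposite sign and modulus at least $|x_1|/6$. Next, an exchange of weight at most $1/2$ transfers an amount $2^n\delta$, with the sign of $x_1$, to node $2$. Averaging successively along $2,\dots,k$ changes the sign of $x_k$, and we stop at zero.

Each round divides $|x_1|$ by at most $8$ and multiplies the bound $\delta$ by at most $2^{n+1}$, so $|x_1|\ge4^n\delta$ holds throughout. At the end we average nodes $1$ and $n$. ∎

The small self-weights on paths cannot be avoided, even with simultaneous updates and unlimited time.

**Theorem 2.** *On a path with $n\ge5$ nodes, no sequence of doubly stochastic matrices with self-weights at least $10^5(\ln n)/n$ achieves finite-time consensus.*

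Put $\alpha=10^5(\ln n)/n$. If $\alpha\ge1/2$, Corollary 1 applies. We thus assume $\alpha<1/2$, so that $n>10^5$. Let $T_k$ be the exchange with weight $q=1-\alpha$ between nodes $k$ and $k+1$. We construct a cone invariant under all the $T_k$.

Set $y=3n/4$ and $b=\lfloor0.74n\rfloor$. For $x$ of zero sum, define
$$S_i=x_1+\dots+x_i,\qquad v_i=S_i+(y-i)x_i,\qquad z_i=\tfrac n8x_i .$$
For $i\le b$ let
$$\omega_i=\frac{(n/100)^2}{(y-i)(y-i+1)}\in[10^{-4},1].$$
Since $v_i=(y-i+1)S_i-(y-i)S_{i-1}$, telescoping gives, for $k\le b$,
$$\sum_{i\le k}\omega_iv_i=\frac{(n/100)^2S_k}{y-k},\qquad \sum_{i\le k}\omega_i=\frac{(n/100)^2\,k}{y(y-k)}.\tag{1}$$

Let $\Phi$ solve $\Phi(0)=0$ and $\Phi'=\min\{1,\alpha(\Phi+\frac12)\}$. It equals $(e^{\alpha s}-1)/2$ up to $s_0=\alpha^{-1}\ln(2/\alpha)\le10^{-5}n$ and has slope one afterwards. In particular, $s-s_0\le\Phi(s)\le s$. By convexity, for $0\le\delta\le1$,
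$$\Phi(s+\delta)\le\Phi(s)+\delta,\qquad (1-\alpha)\Phi(s+\delta)\le\Phi(s)+\tfrac\alpha2\delta .\tag{2}$$

Call $x$ *good* if $v_1,\dots,v_b\ge0$ and if, for every $j\ge2$ and every $f\in[0,1]^m$ with $m=\min(j-1,b)$,
$$\sum_{i\le m}f_i\omega_iv_i\ \ge\ \Phi\Big(\sum_{i\le m}f_i\omega_i\Big)z_j .\tag{3}$$
Let $\mathcal K$ be the set of $x$ of zero sum such that both $x$ and its mirror image $(-x_n,\dots,-x_1)$ are good. All the constraints are linear in $x$, so $\mathcal K$ is a convex cone.

**Lemma 3.** *On $\mathcal K$ all the $S_k$ are nonnegative, and $T_k\mathcal K\subseteq\mathcal K$ for every $k$.*

*Proof.* Let $x\in\mathcal K$. The partial sums of the mirror image are the $S_{n-k}$, so (1), applied to both vectors, gives the first claim. It also shows that $S_j/(j-n/4)$ is nonincreasing for $j\ge n-b$. Nonnegativity of the $v_i$ of the mirror image reads
$$S_j\ge(j-n/4)x_j\qquad(j>n-b).\tag{4}$$

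Write $z^+=\max(z,0)$. We first show that
$$v_k\ge z_k^+\quad(k\le b),\qquad v_{b+1}\ge z_j^+\quad(j>b).\tag{5}$$
For the first inequality we may assume $x_k>0$. If $k\le n/2$, then $v_k\ge(y-k)x_k\ge z_k$. If $k>n/2$, then (4) gives $v_k\ge\frac n2x_k$.

For the second, let $n/4\le k\le b$ and $s=\sum_{i\le k}\omega_i$. Then $s\ge2s_0$, so $\Phi(s)\ge s/2$. By (1) and (3), every good vector satisfies
$$S_k\ge\frac k{2y}z_{k+1}^+\ge\frac n{48}x_{k+1}.$$
For the mirror image and $k=n-b-1$, this says $-x_{b+1}\le48S_{b+1}/n$. As $0\le y-b-1\le n/100$, we obtain $v_{b+1}\ge S_{b+1}/2$. On the other hand, for $j>b$, inequality (4) and the monotonicity above give $x_j\le S_{b+1}/(0.49n)$. Hence $z_j\le S_{b+1}/2$, proving (5).

By symmetry it suffices to prove that $T_kx$ is good. We mark its quantities with hats. Among the $v_i$, only $v_k$ and $v_{k+1}$ change. For $k\le b$, put $r=y-k\ge n/100\ge2/\alpha$. Direct substitution gives
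$$\begin{pmatrix}\hat v_k\\ \hat v_{k+1}\end{pmatrix}=M\begin{pmatrix}v_k\\ v_{k+1}\end{pmatrix},\qquad M=\begin{pmatrix}\alpha-q/r&q+q/r\\ q-q/r&\alpha+q/r\end{pmatrix}.$$
The matrix $M$ is stochastic, $M_{11}\ge\alpha/2$, and $\omega_kM_{12}=\omega_{k+1}M_{21}$ when $k<b$. Together with (5), this shows that $\hat v_1,\dots,\hat v_b\ge0$. Now fix $j$ and $f$ in (3).

If $k>m$, the left side is unchanged. Either $z_j$ is unchanged, or it becomes a convex combination of $z_k$ and $z_{k+1}$. The inequality holds for each of these, by extending $f$ with zeros.

If $k<m$, then $z_j$ is unchanged. Replace $(f_k,f_{k+1})^\top$ by its image under $M$. The resulting $\tilde f\in[0,1]^m$ satisfies $\sum f_i\omega_i\hat v_i=\sum\tilde f_i\omega_iv_i$ and $\sum f_i\omega_i=\sum\tilde f_i\omega_i$, so (3) is preserved.

Finally let $k=m$, and put
$$R=\sum_{i<k}f_i\omega_iv_i,\qquad s=\sum_{i<k}f_i\omega_i,\qquad\delta=f_k\omega_k .$$
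We must show $R+\delta\hat v_k\ge\Phi(s+\delta)\hat z_j$. Either $j=k+1$ or $k=b$, so (5) gives $v_{k+1}\ge z_j^+$. By (3) and (2), both $R+\delta v_k$ and $R+\delta v_{k+1}$ are at least $\Phi(s+\delta)z_j^+$. The same is then true of $R+\delta\hat v_k$, which settles the case $\hat z_j\le z_j^+$.

In the remaining case, $j=k+1$ and $z_k>z_{k+1}^+$. With $t=z_{k+1}^+/z_k\in[0,1)$, we have
$$R\ge\Phi(s)z_k,\qquad \hat v_k\ge\big(\tfrac\alpha2+(1-\tfrac\alpha2)t\big)z_k,\qquad \hat z_j\le(1-\alpha+\alpha t)z_k .$$
It is therefore enough that
$$\Phi(s)+\delta\big(\tfrac\alpha2+(1-\tfrac\alpha2)t\big)\ge\Phi(s+\delta)(1-\alpha+\alpha t).$$
Both sides are affine in $t$, and the cases $t=1$ and $t=0$ are the two inequalities (2). ∎

*Proof of Theorem 2.* The vector $(n-1,-1,\dots,-1)$ belongs to $\mathcal K$. Indeed, it has $v_i>0$ and $z_j<0$ for $j\ge2$, while its mirror image has $v_1=\dots=v_b=y\ge z_j$.

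A doubly stochastic matrix $A$ on a path is symmetric, since the flows across each edge balance. If its self-weights are at least $\alpha$, its edge weights $p_k$ satisfy $p_{k-1}+p_k\le q$, where $p_0=p_n=0$. Thus $p/q$ is a fractional matching of a bipartite graph, and hence a convex combination of matchings. It follows that $A$ is a convex combination of products of matrices $T_k$ on disjoint edges.

These products are invertible because $\alpha\ne1/2$, so by Lemma 3 they preserve $\mathcal K\setminus\{0\}$. This set is convex, since $\sum_kS_k$ is positive on it. Therefore $A$ preserves it too, and the vector above is never steered to its average, $0$. ∎

## III. Directed graphs

We now allow all admissible stochastic matrices and individual bounds $\alpha_i$. A *cycle* is a simple directed cycle, possibly of length two. Two nodes are *neighbors* if an arc joins them in either direction. The *gain* of a cycle $C$ is
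$$\gamma(C)=\prod_{i\in C}\frac{1-\alpha_i}{\alpha_i}.$$
An even cycle is *active* if $\gamma(C)\ge1$, and *strictly active* if $\gamma(C)>1$.

**Theorem 3.** *Let $n\ge5$ and $\alpha_1,\dots,\alpha_n\in(0,1)$. Finite-time consensus is achievable if and only if $\mathcal G$ is strongly connected and the following three conditions hold:*

- *(C1) there is an active cycle;*
- *(C2) some node has at least three neighbors, or some cycle of length two is strictly active;*
- *(C3) there is an odd cycle, or there are two node-disjoint active cycles, or some strictly active cycle omits a node.*

*In that case finite-time average consensus is achievable too. If all $\alpha_i$ equal $\alpha$, then $O(n^6)$ steps suffice, with a constant depending only on $\alpha$.*

For example, two agents who hear each other and satisfy $\alpha_i+\alpha_j<1$ make exact averaging possible on any strongly connected graph, however close to one the other bounds are.

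**Corollary 1.** *Let $\mathcal G$ be strongly connected, $n\ge5$, and $\alpha_i=\alpha$ for all $i$. Finite-time consensus, or equivalently average consensus, is achievable*

- *for $\alpha<1/2$, exactly when $\mathcal G$ has an even cycle and is not a directed ring;*
- *for $\alpha=1/2$, exactly when some node has at least three neighbors and $\mathcal G$ has either cycles of both parities or two node-disjoint even cycles;*
- *for $\alpha>1/2$, never.*

*Proof.* In the three cases, all gains are respectively above, equal to, and below one. For $\alpha<1/2$, note also that a strongly connected graph other than a directed ring has a cycle omitting a node. If none of its nodes has three neighbors, it has a cycle of length two. ∎

A finite sequence with positive diagonals is admissible for some $\alpha>0$, so the first case includes the setting of [6]. At $\alpha=1/2$, undirected paths and rings violate (C2), and stars violate (C3).

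We begin with necessity. In a *node step*, one node $i$ replaces $x_i$ by $a_ix_i+(1-a_i)x_{\pi(i)}$, where $\pi(i)\to i$ is an arc and $0<a_i<1$. In a *cycle step*, all nodes of a cycle do this simultaneously, with $\pi(i)$ the predecessor of $i$.

**Lemma 4.** *If $A$ is admissible, every $x$ can be steered to $Ax$ by admissible node steps and cycle steps.*

*Proof.* If $x_i$ increases, let $\pi(i)$ be an in-neighbor of largest value. If it decreases, take one of smallest value. Then $(Ax)_i=a_ix_i+(1-a_i)x_{\pi(i)}$ with $A_{ii}\le a_i<1$. Update the nodes off the cycles of $\pi$ one at a time, each $i$ before $\pi(i)$, and then update the cycles. ∎

**Proposition 1.** *The conditions of Theorem 3 are necessary.*

*Proof.* Strong connectivity is necessary for any matrices with positive diagonals [6, Prop. 1].

Take a nonconstant initial vector and a trajectory to consensus made of admissible node and cycle steps. Subtract the final value, and let $x^*$ be the last nonzero state. Every state up to $x^*$ has entries of both signs, because a nonnegative matrix with positive diagonal cannot annihilate a nonzero nonnegative vector.

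*(C1).* Node steps are invertible, so $x^*$ is annihilated by a step on a cycle $C$. Then $x^*$ vanishes off $C$, and $a_ix_i^*=-(1-a_i)x^*_{\pi(i)}$ on $C$. The signs alternate, so $C$ is even, as in [6]. Moreover $\prod_C(1-a_i)/a_i=1$, so $C$ is active.

*(C2).* Suppose that (C2) fails. We can then place the nodes on a ring so that all arcs join consecutive nodes. Every cycle has length $2$ or $n$, and each cycle of length two has $\alpha_i+\alpha_j\ge1$. We use a variation-diminishing argument, in the spirit of [10] and [6, Lemma 1].

Start from $(1,0,\dots,0)$. We claim that every state up to $x^*$ consists, around the ring, of a positive block, at most two zeros, a negative block, and at most two zeros. This holds initially, and we already know that neither sign can disappear.

A node step or a step on a cycle of length two involves two consecutive nodes $i,j$. It multiplies $x_i-x_j$ by $a_i+a_j-1\ge0$, where $a_j=1$ for a node step. If $x_i,x_j$ do not have opposite signs, the only possible change is that a zero joins the adjacent block. If they do, their order is not reversed, so the two blocks meet there with at most two zeros in between.

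In a step on a cycle of length $n$, each new value is a strict convex combination of two consecutive old ones. A nonempty gap between the blocks then loses one zero, and an empty gap gains at most one. This proves the claim.

But $x^*$ either has $n-2\ge3$ consecutive zeros or alternates around the whole ring. Both contradict the claim.

*(C3).* Suppose that (C3) fails. A strongly connected graph with no odd cycle is bipartite. Let $\sigma_i=\pm1$ mark its two classes, and put $u_i=\sigma_ix_i$. We show by backward induction that, in every state up to $x^*$, the vector $u$ is nonnegative or nonpositive, and its support contains an active cycle. This is true for $x^*$.

Let a step map $u$ to $\hat u$, where $\hat u$ has the property, say $\hat u\ge0$. Each moving node satisfies
$$a_iu_i=\hat u_i+(1-a_i)u_{\pi(i)}.\tag{6}$$
For a node step this gives $u\ge\hat u$, as required. For a step on a cycle $C$, iterating (6) around $C$ gives
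$$(1-\Gamma)u_i=\sum_{j\in C}c_{ij}\hat u_j\qquad(i\in C),$$
with all $c_{ij}>0$ and $\Gamma=\prod_C(1-a_j)/a_j\le\gamma(C)$.

If $\Gamma<1$, then $u\ge0$, and (6) again gives $u\ge\hat u$. If $\Gamma\ge1$, then $C$ is active, so it meets the active cycle in the support of $\hat u$. The right side is then positive, which forces $\Gamma>1$ and $u<0$ on $C$. Being strictly active, $C$ contains every node, and the property holds for $u$.

Consequently, all initial values in one class are at least as large as all those in the other. This is false if one node starts strictly between two nodes of the other class. ∎

We turn to sufficiency, and assume from now on that $\mathcal G$ is strongly connected. A node step at $i$ with any self-weight $\theta\in(0,1)$ is a product of $\lceil\ln\theta/\ln\alpha_i\rceil$ identical admissible node steps. We may therefore use arbitrary node steps.

A *pattern* is an element $s$ of $\{+1,-1\}^V$. We consider two moves on patterns. A *copy* along an arc $j\to i$ replaces $s_i$ by $s_j$. A *flip* negates $s$ on a strictly active cycle along which $s$ alternates. A pattern is *terminal* if each node $i$ can be assigned an in-neighbor $\pi(i)$ of opposite sign so that all cycles of $\pi$ are active.

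**Lemma 5.** *Let $x$ have no zero entry. Every copy or flip of its sign pattern can be realized by admissible matrices. If the pattern is terminal, $x$ can be steered to $0$.*

*Proof.* A copy is a node step with a sufficiently small self-weight.

Suppose that $x$ alternates along an active cycle $C$. There are positive numbers $w_i$ on $C$ with
$$w_i=\gamma(C)^{-1/|C|}\,\frac{1-\alpha_i}{\alpha_i}\,w_{\pi(i)},$$
since these factors multiply to one. Scale them so that $w_i\le|x_i|$. Node steps towards the predecessors, which have the opposite sign, make $|x_i|=w_i$ without changing any sign.

If $\gamma(C)>1$, the cycle step with self-weights $\alpha_i$ now reverses every sign on $C$, which realizes a flip. If $\gamma(C)\ge1$, the cycle step with self-weights $w_{\pi(i)}/(w_i+w_{\pi(i)})\ge\alpha_i$ sets $x$ to zero on $C$.

For a terminal pattern, first set the nodes off the cycles of $\pi$ to zero by node steps, each $i$ before $\pi(i)$. Then treat the cycles as above. ∎

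**Lemma 6.** *Assume (C2), and let $s^*$ be a pattern in which some two neighbors have the same sign. Every nonconstant pattern can be turned into $s^*$ by $O(n^4)$ copies and $O(n)$ flips.*

*Proof.* We can also copy against an arc, by a device known for flow semigroups [11]. Let the arc be $c_k\to c_1$, on a cycle $c_1\to\dots\to c_k\to c_1$. Let $c_k,c_{k-1},\dots,c_1$ copy their predecessors, in this order. This shifts the signs of $c_1,\dots,c_{k-1}$ cyclically and leaves $c_k$ equal to $c_1$. After $k-1$ such rounds, the only net change is that $c_k$ has the sign of $c_1$. It thus suffices to use $O(n^2)$ copies in the underlying undirected graph.

*A strictly active cycle on two nodes $a,b$.* Take a spanning tree containing the edge $ab$. If $s_a=s_b$, choose a tree edge $uv$ with $s_u\ne s_v$, say on the side of $a$, with $v$ nearer to $a$. Copy $s_v$ along the tree to $b$, and then $s_u$ to $a$. Now $s_a\neq s_b$, and a flip gives either of these nodes whichever sign we need.

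Give the other nodes their final signs in order of decreasing distance from $\{a,b\}$, by copying along tree paths. No finished node is disturbed. At most one flip and one copy then correct $a$ and $b$.

*A node $c$ with at least three neighbors.* Take a spanning tree in which $c$ has a set $N$ of at least three neighbors.

We may assume that $c$ agrees in $s^*$ with a node of $N$. Indeed, if a node agrees with a neighbor, negating that node produces a pattern from which one copy restores the original. Start at such a node and follow the tree to $c$, and then one edge further. Whenever the current node disagrees with the next, negate the current node. The next node then agrees with a neighbor, so the process continues, and it ends with $c$ agreeing with a node of $N$.

Now start from any nonconstant pattern. As in the previous case, the two signs on some tree edge can be carried to two different nodes of $N$. Through $c$, any node of $N$ can copy any other. Since a third node is available for temporary storage, we can place $+1$ and $-1$ on any two prescribed nodes of $N$ with $O(1)$ copies.

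Treat the nodes $w$ at distance at least two from $c$ in order of decreasing distance. Store both signs on nodes of $N$ off the path from $c$ to $w$, and copy the required sign through $c$ to $w$. Next give $N$ its final signs, placing first one representative of each sign required. Finally, $c$ copies a node of $N$ with which it agrees in $s^*$. ∎

*Proof of Theorem 3.* Necessity is Proposition 1. Assume (C1)–(C3). We first find a pattern $s^*$ in which two neighbors agree, and which is terminal or one flip away from a terminal pattern.

By strong connectivity, any nonempty family of disjoint active cycles is the family of cycles of some in-neighbor assignment $\pi$. Alternating the signs along $\pi$ gives a terminal pattern. If $\mathcal G$ has an odd cycle, take the pattern obtained from one active cycle. Two neighbors on the odd cycle necessarily agree.

Otherwise $\mathcal G$ is bipartite, with classes marked by $\sigma$. Given two disjoint active cycles, take $s^*=\sigma$ on one component of $\pi$ and $s^*=-\sigma$ on the other. Given a strictly active cycle $C$ that omits a node, take $s^*=-\sigma$ on $C$ and $s^*=\sigma$ elsewhere; flipping $C$ yields the terminal pattern $\sigma$. In both cases, any arc between the two parts joins nodes that agree.

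Let $x$ be nonconstant. Subtract the midpoint of the largest gap between its sorted values, so that its sign pattern is nonconstant. Lemmas 5 and 6 steer the result to $0$. By Lemma 1, some admissible product equals $\mathbf 1\mu^\top$, and the probability vector $\mu$ is positive because the diagonal is.

To obtain the average, we precede this product by a product $B$ with $\mu^\top B=\frac1n\mathbf 1^\top$. Multiplying $\mu^\top$ on the right by a node step with self-weight $\theta$ moves the fraction $1-\theta$ of $\mu_i$ to an in-neighbor of $i$. Choose a node with mass above $1/n$, and a shortest reversed path from it to a node with mass below $1/n$. Carry along this path the smaller of the excess and the deficit. Each sender keeps at least $1/n$ and sends at most $1/n$, so $\theta\ge1/2$. Fewer than $n$ such transfers make $\mu$ uniform.

It remains to count steps when $\alpha_i=\alpha$. Let $\rho$ be the ratio of the largest to the smallest nonzero modulus in the current vector. Initially $\rho\le2n$. Let $L=O(n^4)$ bound the number of copies, and perform each with $\theta=1/(4L\rho)$. A copy then multiplies $\rho$ by at most $(1-\frac1{2L})^{-1}$, so all copies together at most double it.

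In Lemma 5, take every $w_i$ equal to the current smallest nonzero modulus. A flip occurs only if $\alpha<1/2$, and it multiplies $\rho$ by at most $1/(1-2\alpha)$. Hence $\log\rho=O(n)$ throughout. Each of the $O(n^4)$ node steps has $\theta\ge1/(4L\rho)$, and so costs $O(n)$ admissible steps. Lemma 1 gives $O(n^6)$ steps in total, and $B$ adds $O(n^2)$. ∎

## IV. Conclusions and open questions

For $n\ge5$, we have characterized the directed graphs and individual self-weight bounds under which stochastic matrices reach consensus in finite time, and shown that the average can then be reached as well. For a common bound, the answer is the same for all $\alpha<1/2$ and changes at $\alpha=1/2$.

On connected undirected graphs other than paths, rings and stars, symmetric exchanges already attain the extreme value $1/2$. On paths, preserving the average at every step has a real cost. Stochastic matrices reach the exact average with any $\alpha<1/2$, whereas the best value for doubly stochastic matrices is of order $(\log n)/n$.

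Several questions remain. We have not optimized the number of steps, and we do not know its true order. For doubly stochastic matrices, we have not determined the exact best self-weight on paths, rings and stars, nor which directed graphs allow a given bound. Finally, some of our off-diagonal weights may be small, and it would be interesting to know what changes when all nonzero weights are bounded below.
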